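\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\head}[1]{\par\smallskip\noindent{\em #1}}

\title{Lexicographic Ranking Supermartingales with Negative Excursions:\\
Exact Growth Thresholds for Almost-Sure Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
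\maketitle

\begin{abstract}
Lexicographic ranking supermartingales (LexRSMs) with non-negative components
prove almost-sure termination of probabilistic programs. The rule becomes
unsound if a component has to be non-negative only in the steps that it ranks.
The most liberal known repair, laziness, forbids a negative component to
recover. We allow it to recover, and determine how much time it may be given to
do so. Suppose that the random steps in which a component is or may become
negative have bounded third moments. If the $i$-th round of the component has at
most $S_i$ such steps, with $S_i$ non-decreasing and $\sum_i S_i^{-1/2}=\infty$,
then the rule is sound. This contains the theorem of Agrawal, Chatterjee and
Novotn\'y, and the series test is exact. We then consider $n$-dimensional
certificates that rank every step and have uniformly light-tailed noise. Let the
inner components be reset to at most $g(i)$ in the $i$-th outer round, with $g$
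non-decreasing. For $n\ge3$, all such stochastic processes stop almost surely if
and only if
$\sum_i g(i)^{-F_{n-1}}(\log g(i))^{-F_{n-2}/2}=\infty$,
where $F_k$ is the $k$-th Fibonacci number. If initial values and resets are at
most $G$, then for fixed $n$ their worst-case expected termination time is
$\Theta(G^{F_{n+1}}(\log G)^{(F_n-1)/2})$, compared with $O(G^n)$ in the
non-negative case.
\end{abstract}

\section{Introduction}

\head{Almost-sure termination.}
A probabilistic program with nondeterminism terminates almost surely (a.s.) if
it halts with probability one under every scheduler. The usual witness is a
ranking supermartingale, a non-negative quantity whose expectation drops by a
fixed amount in each step~\cite{CS13,FH15}.

\head{Lexicographic ranking supermartingales.}
Agrawal, Chatterjee and Novotn\'y~\cite{ACN18} introduced a vector-valued
witness, the LexRSM. A step is ranked by a component that drops in expectation,
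while the more significant components do not grow in expectation. The less
significant ones may be reset arbitrarily. Their main
result~\cite[Theorem~3.3]{ACN18} derives a.s.\ termination when all components
are non-negative at all times.

\head{Negative values.}
Without probabilities, a component needs to be non-negative only when it ranks a
step~\cite{BMS05}. This \emph{single-component} condition matters in practice,
since a linear expression is rarely bounded below throughout a program. With
probabilities it is unsound~\cite{FH15}, even for bounded
noise~\cite{HFCG19}. Several repairs are known. Generalized
LexRSMs~\cite{CGNZZ21} keep all components up to the ranking one non-negative.
Lazy LexRSMs~\cite{TZWL24,TQZ26} let a component become negative, but it must
then remain negative until a more significant one ranks a step. Descent
supermartingales~\cite{HFCG19} may recover from negative values, but must
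decrease strictly in expectation in every step, including those of inner loops.

\head{Limitations of existing approaches.}
None of these conditions admits an outer-loop variant that performs an unbiased
random walk across zero while an inner loop runs. The counterexample
of~\cite{HFCG19} has this form, with inner loops of exponentially growing
length. It leaves open how long the inner loops may be, and whether the answer
can be read off the remaining components of the certificate.

\head{Our contributions.}
We answer both questions. Our certificates, \emph{signed LexRSMs}, satisfy only
the single-component condition on signs.
\begin{enumerate}
\item \emph{Soundness.} Divide the run into rounds, separated by the steps ranked
by a given component or a more significant one. Assume bounded third moments in
the random steps where the component is or may become negative. Soundness holds
if the number of these steps in round $i$ has a non-decreasing bound $S_i$ with
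$\sum_iS_i^{-1/2}=\infty$ (Theorem~\ref{thm:main}). The bound may be random and
may be exceeded with small probability. Theorem~3.3 of~\cite{ACN18} is the case
in which there are no such steps.

\item \emph{Programs.} The test is exact already for a two-dimensional linear
certificate of a simple program (Example~\ref{ex:walk}). It proves a.s.\
termination of an affine program that has no linear lazy LexRSM of any dimension
(Proposition~\ref{prop:nolazy}).

\item \emph{Expected termination time.} Suppose that every step is ranked, the
noise is uniformly light-tailed, and initial values and resets are at most $G$.
The worst-case expected termination time in dimension $n$ is then of order
$G^{F_{n+1}}(\log G)^{(F_n-1)/2}$, where $F_1=F_2=1,F_3=2,\dots$ are the
Fibonacci numbers (Theorem~\ref{thm:time}).

\item \emph{The exact growth threshold.} Under the same assumptions on ranking and
noise, we give a necessary and sufficient condition on the growth of the resets
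for soundness in each dimension (Theorem~\ref{thm:threshold}). Resets of size
$i^a$ in the $i$-th outer round are admissible exactly for
\[
\begin{array}{c|ccccc}
n&2&3&4&5&\ge6\\\hline
 &a\le2&a\le1&a\le1/2&a\le1/3&a<1/F_{n-1}.
\end{array}
\]
\end{enumerate}
All soundness results and upper bounds apply to programs. For $n\ge3$ the
matching examples are stochastic processes, which is the setting
of~\cite[Theorem~3.3]{ACN18}. We do not claim that they arise from linear
certificates of affine programs.

\section{Preliminaries}

\subsection{Basic Notions}

We work in a probability space with a filtration $\{\F_t\}_{t\ge0}$. Relations
between random variables are meant almost surely. We write $x^+=\max(x,0)$,
$x^-=\max(-x,0)$ and $\E[Y;A]=\E[Y1_A]$. The $j$-th component of a vector $\X$ is
$\X[j]$, and logarithms are natural.

We use martingale convergence, optional stopping, and the following standard
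bounds~\cite{Williams,Feller}.
\begin{itemize}
\item \emph{Ville's inequality.} A non-negative supermartingale started at $1$
ever reaches $e^v$ with probability at most $e^{-v}$.
\item \emph{Doob's inequality.} A non-negative submartingale $Q$ satisfies
$\E[\sup_tQ_t^2]\le4\sup_t\E[Q_t^2]$.
\item For the simple symmetric random walk $W$ started at $0$ and integers
$k,J\ge1$, the reflection principle gives
\begin{equation}\label{eq:reflect}
\Pp\bigl(\max\nolimits_{t\le J}W_t<k\bigr)=\Pp(-k\le W_J<k)\le k/\sqrt J.
\end{equation}
\end{itemize}

\subsection{Probabilistic Programs}

Programs are given by probabilistic control flow graphs, as in~\cite{ACN18},
except that one transition may update several variables. A configuration
consists of a location and a valuation of the variables. There are finitely many
transitions, each with a Borel guard. An \emph{action} is an enabled transition
together with values for its nondeterministic assignments. It determines the
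distribution of the next configuration in a measurable way. Every non-terminal
configuration has an action. The terminal location is entered only by \emph{exit
transitions}, which lead to it with probability one.

A scheduler selects actions measurably, using the history and possibly
randomness. We let $\F_t$ be generated by the configurations and the selected
actions up to and including time $t$. The time $T$ at which an exit transition
is selected is then a stopping time, and the program terminates at time $T+1$.
An \emph{invariant} is a Borel set containing all reachable configurations.

\section{Signed Lexicographic Supermartingales}\label{sec:main}

We normalize the expected decrease to $1$. Conditions are placed on an upper
bound $\Z_t$ for the increment, so that a component is never penalized for
dropping further than necessary.

\begin{definition}[Signed LexRSM]\label{def:signed}
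Let $T$ be a stopping time. An $n$-dimensional \emph{signed LexRSM} for $T$
consists of an adapted process $\X_t\in\mathbb R^n$, adapted \emph{levels}
$\lev_t\in\{0,\dots,n+1\}$ with $\{\lev_t=0\}=\{T\le t\}$, and
$\F_{t+1}$-measurable vectors $\Z_t$, such that for some constant $c\ge1$ and all
$t\ge0$, $1\le j\le n$, the following hold on $\{\lev_t\ge j\}$.
\begin{enumerate}
\item $\X_{t+1}[j]\le\X_t[j]+\Z_t[j]$, the variable $\Z_t[j]$ is conditionally
integrable given $\F_t$, and $\E[\Z_t[j]\mid\F_t]\le-\ind{\lev_t=j}$.
\item If $\lev_t=j$, then $\X_t[j]\ge0$.
\item If step $t$ is exposed for $j$, then $\E[\,|\Z_t[j]|^3\mid\F_t]\le c^3$.
\end{enumerate}
Here step $t$ is \emph{safe} for $j$ if one of the events $\{\Z_t[j]=0\}$ and
$\{\X_t[j]\ge0,\ \X_t[j]+\Z_t[j]\ge0\}$ has conditional probability one given
$\F_t$. Otherwise it is \emph{exposed} for $j$. The signed LexRSM is
\emph{strict} if level $n+1$ does not occur.
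\end{definition}

We put $\Z_t[j]=0$ when $\lev_t<j$. If $1\le\lev_t<j$, then $\X_{t+1}[j]$ is
unconstrained, and we say that step $t$ \emph{resets} component $j$ to this
value.

\begin{definition}[Rounds and Budgets]
Fix $j$. Put $\rho_0=0$ and $\sigma_i=\inf\{t\ge\rho_i\mid\lev_t\le j\}$. Put
$\rho_{i+1}=\sigma_i+1$ if $\sigma_i<T$, and $\rho_{i+1}=\infty$ otherwise. The
$i$-th \emph{$j$-round} exists if $\rho_i<\infty$. It consists of the steps
$\rho_i\le t<\sigma_i$, and step $\sigma_i$ \emph{closes} it. Let $D_i$ be the
number of its steps that are exposed for $j$.

A \emph{budget} for $j$ is a sequence $1\le S_0\le S_1\le\cdots$ of finite random
variables, with $S_i$ measurable with respect to $\F_{\rho_i}$, such that
\[
\E[D_i^2\ind{D_i>S_i}\mid\F_{\rho_i}]\le S_i\qquad\text{on }\{\rho_i<\infty\}.
\]
\end{definition}

The last condition holds in particular if $D_i\le S_i$. We can now state our
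main soundness result.

\begin{theorem}\label{thm:main}
Consider an $n$-dimensional signed LexRSM for $T$. Suppose that each component
$j$ has a budget such that $\sum_iS_i^{-1/2}=\infty$ on the event that all
$j$-rounds exist. Then almost surely only finitely many steps have a level in
$\{1,\dots,n\}$. Consequently, $\Pp(T<\infty)=1$ if almost surely
$\lev_t\le n$ for infinitely many $t$, and in particular if the signed LexRSM is
strict.
\end{theorem}

To recover~\cite[Theorem~3.3]{ACN18}, divide a non-negative $\epsilon$-LexRSM by
$\epsilon$ and take $\Z_t[j]=\X_{t+1}[j]-\X_t[j]$ on $\{\lev_t\ge j\}$. All steps
are safe, so $S_i=1$ is a budget. The choice $\Z_t[j]=-\ind{\lev_t=j}$, again
with $S_i=1$, recovers the non-probabilistic single-component rule.

The proof rests on an estimate for a single round. A component can gain value on
the runs that continue by placing its losses on runs where it ends the round
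below zero. The lemma shows that this gain is at most of order $\sqrt S$ times
the probability of not continuing, up to a small additive constant. Put
\[
s=2c^{3/2},\qquad \kappa=12c^{3/2},\qquad Y_i=(\X_{\rho_i}[j]+s)^+ .
\]

\begin{lemma}\label{lem:round}
Fix $j$ and a budget for $j$. Let $A_i$ be the event that the $i$-th $j$-round is
closed by a step of level $j$, and let $p_i=1-\Pp(A_i\mid\F_{\rho_i})$. On
$\{\rho_i<\infty\}$,
\[
\E[Y_{i+1}1_{A_i}\mid\F_{\rho_i}]\le Y_i-\tfrac12+\kappa\sqrt{S_i}\,p_i .
\]
\end{lemma}

\begin{proof}
We omit the index $i$ and write $x_t=\X_t[j]$ and $Z_t=\Z_t[j]$. All expectations
without an explicit condition are taken given $\F_\rho$. By splitting the space
into countably many $\F_\rho$-events, we may assume that $\rho$ is constant and
that $Y$ and $S$ are bounded. Note that $\E[D]\le2S$.

\head{A dominating martingale.}
For $t\ge\rho$ define
\[
\xi_t=(Z_t-\E[Z_t\mid\F_t])\ind{t<\sigma},\qquad
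M_t=Y+\sum_{u=\rho}^{t-1}\xi_u,\qquad Q_t=M_t^- .
\]
Condition~(1) gives $\xi_t\ge Z_t$ for $t<\sigma$, and hence $M_t\ge x_t+s$ for
$t\le\sigma$. In a safe step of the round we have $Z_t\ge-M_t^+$ and the
conditional mean of $Z_t$ is non-positive. In an exposed step condition~(3)
applies. By induction each $M_t$ is integrable. So $M$ is a martingale, and $Q$
is a submartingale with $Q_\rho=0$.

In a safe step either $\xi_t=0$, or $M_t\ge0$ and
$M_{t+1}\ge x_t+s+Z_t\ge0$. Thus $Q$ changes only in the exposed steps of the
round. In these steps $\E[\xi_t^2\mid\F_t]\le c^2$ and
$\E[|\xi_t|^3\mid\F_t]\le8c^3$. The function $(u^-)^2$ has a $2$-Lipschitz first
derivative, and $(u^-)^3$ has the $6$-Lipschitz second derivative $6u^-$.
Taylor's formula therefore gives, in exposed steps,
\begin{align}
\E[Q_{t+1}^2\mid\F_t]&\le Q_t^2+c^2,\label{eq:square}\\
\E[Q_{t+1}^3\mid\F_t]&\le Q_t^3+3c^2Q_t+8c^3.\label{eq:cube}
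\end{align}
By~\eqref{eq:square} and Doob's inequality, $Q^*=\sup_tQ_t$ satisfies
$\E[(Q^*)^2]\le8c^2S$. Since $\E|M_t|=Y+2\E[Q_t]$, the martingale converges a.s.\
to some $M_\infty$, and $Q_t\to Q_\infty=M_\infty^-$ in $L^2$. Put
$a=\E[Q_\infty]$. Fatou's lemma yields
\begin{equation}\label{eq:plus}
\E[M_\infty^+]\le Y+a .
\end{equation}

\head{Bounding $a$.}
Let $\tau_k$ be the time of the $k$-th exposed step of the round, or $\infty$ if
$k>D$. This is a stopping time, so $\E[Q_{\tau_k}]\le a$. We use this for
$k\le S$, and the Cauchy--Schwarz inequality for the remaining terms:
\[
\E\Bigl[\sum_{k\le D}Q_{\tau_k}\Bigr]\le Sa+\E[DQ^*;D>S]\le Sa+\sqrt8\,cS .
\]
Summing~\eqref{eq:cube} and using Fatou's lemma, we obtain
$\E[Q_\infty^3]\le3c^2Sa+25c^3S$.

On $A$, condition~(2) gives $M_\infty=M_\sigma\ge x_\sigma+s>0$. Hence
$\Pp(Q_\infty>0)\le p$, and by H\"older's inequality
\[
a^3\le p^2\,\E[Q_\infty^3]\le p^2S\,(3c^2a+25c^3).
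\]
If $a>1/4$, the right-hand side is at most $103c^3p^2Sa$. So in all cases
\begin{equation}\label{eq:a}
a\le\tfrac14+11c^{3/2}\sqrt S\,p .
\end{equation}

\head{The closing step.}
On $A$ we have
\[
(x_{\sigma+1}+s)^+\le(x_\sigma+s+Z_\sigma)+(x_\sigma+s+Z_\sigma)^- .
\]
The last term vanishes if step $\sigma$ is safe. Otherwise it is at most
$|Z_\sigma|^3/s^2$, because $x_\sigma\ge0$, and so its conditional mean is at
most $1/4$. Therefore
$\E[(x_{\sigma+1}+s)^+\mid\F_\sigma]\le M_\sigma-3/4$ on $A$.
By~\eqref{eq:plus} and~\eqref{eq:a},
\[
\E[(x_{\sigma+1}+s)^+;A]\le Y+a-\tfrac34(1-p)\le Y-\tfrac12+\kappa\sqrt S\,p .
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sum}
Fix $j$, a budget for $j$, and $k\ge0$. For $i\ge k$ let
$B_i=\{\rho_k<\infty\}\cap A_k\cap\dots\cap A_{i-1}$. On $\{\rho_k<\infty\}$,
\[
\E\Bigl[\sum_{i\ge k}1_{B_i}S_i^{-1/2}\Bigm|\F_{\rho_k}\Bigr]
\le2Y_kS_k^{-1/2}+2\kappa .
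\]
\end{proposition}

\begin{proof}
Let $V_i=1_{B_i}(Y_iS_i^{-1/2}+\kappa)\ge0$. Since $S_{i+1}\ge S_i$,
Lemma~\ref{lem:round} gives
\[
\E[V_{i+1}\mid\F_{\rho_i}]
\le1_{B_i}\Bigl(\frac{Y_i-1/2}{\sqrt{S_i}}+\kappa p_i+\kappa(1-p_i)\Bigr)
=V_i-\frac{1_{B_i}}{2\sqrt{S_i}} .
\]
Sum over $i\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in~\cite{ACN18}, we look at the most significant level that recurs. If a run
has infinitely many steps with a level in $\{1,\dots,n\}$, let $j$ be the least
level that occurs infinitely often. All $j$-rounds exist, and from some index $k$
on they are all closed by steps of level $j$. For fixed $j$ and $k$,
Proposition~\ref{prop:sum} shows that $\sum_iS_i^{-1/2}<\infty$ a.s.\ on this
event. By the hypothesis, the event is null. A countable union over $j$ and $k$
proves the first claim. The second follows because level $0$ never occurs on
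$\{T=\infty\}$.
\end{proof}

\begin{remark}[Compositionality]\label{rem:comp}
Take $n=1$ and give level $2$ to the steps of nested loops. The theorem becomes a
compositional rule: if the nested loops terminate a.s.\ and respect the budget,
the outer variant may be negative inside them and need not decrease there.

Also, the proof treats each component separately. It shows that a.s.\ level $j$
occurs finitely often if the smaller levels do. This is the statement that a lazy
component provides in~\cite{TQZ26}, so components of both kinds can be mixed in
one certificate.
\end{remark}

\section{Applying Signed Supermartingales to Probabilistic Programs}
\label{sec:programs}

From now on we use a condition on the noise that covers bounded, Gaussian and
exponential perturbations of bounded scale. A signed LexRSM is
\emph{light-tailed}, with constant $c\ge1$, if
\[
\E[\exp(|\Z_t[j]|/c)\mid\F_t]\le e\qquad\text{on }\{\lev_t\ge j\}
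\]
for all $t$ and $j$. This implies condition~(3) of Definition~\ref{def:signed}
with $3c$ in place of $c$.

\begin{definition}[Signed LexRSM Map]
A \emph{signed LexRSM map} supported by an invariant $I$ consists of real Borel
functions $\eta_1,\dots,\eta_n$ on configurations, a level in $\{1,\dots,n\}$ for
each non-exit transition, and a constant $c\ge1$. For every $q\in I$, every
action in $q$ whose transition has level $k$, and every $j\le k$, the random
successor $q'$ must have integrable $\eta_j(q')$ and satisfy
\[
\eta_k(q)\ge0,\qquad
\E[\eta_j(q')]\le\eta_j(q)-\ind{j=k},\qquad
\E\bigl[\exp\bigl(|\eta_j(q')-\E[\eta_j(q')]|/c\bigr)\bigr]\le e .
\]
\end{definition}

Fix a scheduler and an initial configuration. Let $\X_t[j]$ be the value of
$\eta_j$ at time $t$, and for $t<T$ let $\lev_t$ be the level of the selected
transition. On $\{\lev_t\ge j\}$ put
\[
\Z_t[j]=\X_{t+1}[j]-\E[\X_{t+1}[j]\mid\F_t]-\ind{\lev_t=j}.
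\]
This \emph{induced process} is a strict signed LexRSM for $T$. By Jensen's
inequality it is light-tailed with constant $2c$.

\begin{corollary}\label{cor:programs}
Let a program have a signed LexRSM map. Suppose that for each initial
configuration and each $j$ there are numbers $1\le S_0\le S_1\le\cdots$ with
$\sum_iS_i^{-1/2}=\infty$ such that, in every run, the $i$-th $j$-round has at
most $S_i$ steps. Then the program terminates almost surely.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each induced process.
\end{proof}

The next example is the counterexample of~\cite{HFCG19} with a general growth
rate and a nondeterministic inner branch. It shows that the series test cannot
be weakened.

\begin{example}\label{ex:walk}
Let $g\colon\mathbb N_0\to\{3,4,\dots\}$ be non-decreasing. The program
$\mathcal P_g$ has one non-terminal location, starts with $x=y=i=0$, and has the
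following transitions, where the sign is chosen by a fair coin.
\[
\begin{array}{lll}
\mathit{walk}:&y\ge1&\to\quad x:=x\pm1;\ y:=y-1\\
\mathit{idle}:&y\ge1&\to\quad y:=y-1\\
\mathit{next}:&y<1\wedge x\ge0&\to\quad x:=x-1;\ i:=i+1;\ y:=g(i)\\
\mathit{exit}:&y<1\wedge x<0&\to\quad\text{terminate}
\end{array}
\]
Then $\mathcal P_g$ terminates a.s.\ if and only if $\sum_ig(i)^{-1/2}=\infty$.

Indeed, $(x,y)$ is a signed LexRSM map in which $\mathit{next}$ has level $1$ and
$\mathit{walk}$ and $\mathit{idle}$ have level $2$. The $i$-th $1$-round has at
most $g(i)$ steps, and all $2$-rounds are empty. If the series diverges,
Corollary~\ref{cor:programs} applies.

Conversely, consider the scheduler that walks while $x<0$ and idles when $x=0$.
Each round $i\ge1$ starts with $x=-1$. By~\eqref{eq:reflect}, it ends with $x=0$
with conditional probability at least $1-g(i)^{-1/2}$. If the series converges,
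the product of these numbers is positive.
\end{example}

We compare this with lazy LexRSM maps~\cite{TZWL24}. These assign a level to
each transition. On the invariant, the ranking component is non-negative and
decreases by $1$ in expectation, and the more significant components do not
increase in expectation. In addition, a transition of level greater than $j$ may
not take $\eta_j$ from a negative to a non-negative value, unless the transitions
enabled in the successor have levels below $j$. The non-negative maps
of~\cite{ACN18} (with one level per transition) and the generalized maps
of~\cite{CGNZZ21} are special cases.

\begin{proposition}\label{prop:nolazy}
For $g(i)=2i+3$, the affine program $\mathcal P_g$ terminates almost surely, but
has no linear lazy LexRSM map, whatever the dimension and the invariant.
\end{proposition}

\begin{proof}
Termination follows from Example~\ref{ex:walk}. Suppose that such a map exists.
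Let $j$ be the least of the levels of $\mathit{walk}$, $\mathit{idle}$ and
$\mathit{next}$, and write $\eta_j(x,y,i)=\alpha x+\beta y+\gamma i+\delta$.

The transition $\mathit{idle}$ forces $\beta\ge0$. Each configuration $(0,0,i)$
is reachable, and $\mathit{next}$ changes $\eta_j$ there by
$-\alpha+\beta g(i+1)+\gamma$. As $g$ is unbounded, $\beta=0$. So $\mathit{walk}$
and $\mathit{idle}$ have levels greater than $j$, and $\mathit{next}$ has level
$j$. It follows that $\alpha>\gamma$, and that $\eta_j(0,0,i)\ge0$ for all $i$,
whence $\gamma\ge0$.

For $i\ge1$, all $(x,2,i)$ with integer $x\in[-2i,0]$ are reachable. For large
$i$ we have $\eta_j(-2i,2,i)<0\le\eta_j(0,2,i)$. Hence some such $x$ satisfies
$\eta_j(x,2,i)<0\le\eta_j(x+1,1,i)$. The transition $\mathit{walk}$ makes this
move with probability $1/2$, and the transitions enabled afterwards have levels
greater than $j$. This violates laziness.
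\end{proof}

\section{Bounds on Expected Termination Time}\label{sec:time}

Theorem~\ref{thm:main} needs budgets. We now derive them from the less
significant components of the certificate, which may themselves be negative.

\begin{definition}
Fix $c\ge1$ and let $G\ge3$. An \emph{$(m,G)$-process} is a strict
$m$-dimensional signed LexRSM, light-tailed with constant $c$, such that
$\X_0[j]\le G$ for all $j$, and $\X_{t+1}[j]\le G$ whenever $1\le\lev_t<j$. For
$m=0$ this means $T=0$.
\end{definition}

Between resets a component may exceed $G$. Write $L=\log G\ge1$ and define
$R_m=R_m(G)$ and $H_m=H_m(G)$ by
\begin{gather*}
R_0=1,\qquad R_m=G^{F_{m+1}}L^{(F_m-1)/2}\quad(m\ge1),\\
H_0=1,\qquad H_1=\sqrt G,\qquad
H_m=R_{m-1}\sqrt L=G^{F_m}L^{F_{m-1}/2}\quad(m\ge2).
\end{gather*}
These functions are non-decreasing in $G$. For all $m\ge0$ and $v\ge0$ they
satisfy
\begin{equation}\label{eq:scales}
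R_{m+1}=R_m\max(G,H_m),\qquad H_m\le R_m,\qquad
R_m(G+vR_m)\le H_{m+1}^2(1+v/L).
\end{equation}

\begin{theorem}\label{thm:time}
Fix $m\ge1$ and $c\ge1$. As $G\to\infty$, the supremum of $\E[T]$ over all
$(m,G)$-processes is $\Theta(R_m(G))$.
\end{theorem}

For $m=1,\dots,5$ the orders are $G$, $G^2$, $G^3\sqrt{\log G}$, $G^5\log G$ and
$G^8\log^2G$. With non-negative components the expected time is
$O(G^m)$~\cite[Section~7]{ACN18}.

The theorem follows from Lemmas~\ref{lem:upper} and~\ref{lem:clock} below. In
their proofs, $C\ge1$ denotes constants that depend only on $m$ and $c$ and may
change between occurrences.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
For each $m\ge0$ there are constants $C_1,C_2\ge1$, depending only on $m$ and
$c$, such that every $(m,G)$-process satisfies:
\begin{enumerate}
\item[(a)] $\E[T]\le C_1R_m$;
\item[(b)] $\Pp\bigl(T>C_1H_m^2(1+v/L)\bigr)\le2e^{-v}$ for all $v\ge0$;
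\item[(c)] $\E[T^2e^{T/S};T>S]\le1$ for $S=C_2H_m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (b) implies (c). Let $V=L\,(T/(C_1H_m^2)-1)^+$. Then
$\Pp(V>v)\le2e^{-v}$ and $T\le C_1H_m^2(1+V)$. Take $C_2=C_1(1+w)$ with $w\ge3$.
Then $T/S\le(1+V)/4$, and $T>S$ implies $V>wL$. Hence
\[
\E[T^2e^{T/S};T>S]\le CH_m^4\,\E[e^{V/2};V>wL]\le4CH_m^4\,G^{-w/2},
\]
with $C$ independent of $w$. Since $G\ge3$ and $H_m$ is at most a fixed power of
$G$, a large enough constant $w$ makes this at most $1$.

We prove (a) and (b) by induction. The case $m=0$ is trivial. Assume the lemma
for $m$, put $S=C_2H_m^2$, and consider an $(m+1,G)$-process. Let $N$ be the
number of its $1$-rounds and $T_i=\sigma_i-\rho_i$ their lengths, so that
$T\le\sum_{i<N}(T_i+1)$. Condition on any $\F_{\rho_i}$-event of positive
probability on which round $i$ exists. Then components $2,\dots,m+1$, observed
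from time $\rho_i$, form an $(m,G)$-process with stopping time $T_i$. So (a) and
(c) hold for $T_i$ conditionally on $\F_{\rho_i}$.

\head{Expectation.}
By (c), the constant sequence $S$ is a budget for component $1$.
Proposition~\ref{prop:sum} with $j=1$ and $k=0$ gives $\E[N]\le C(G+H_m)$.
By (a) and~\eqref{eq:scales},
\[
\E[T]\le(C_1R_m+1)\,\E[N]\le CR_{m+1}.
\]

\head{Tail.}
Put $B=2+eC_1R_m$. From $e^u\le1+ue^u$, (a) and (c), we get
\[
\E[e^{(T_i+1)/S}\mid\F_{\rho_i}]\le e^{1/S}\Bigl(1+\frac{eC_1R_m+1}{S}\Bigr)
\le e^{B/S}.
\]
By Ville's inequality, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:lengths}
\sum_{k\le i}(T_k+1)\le B(i+1)+vS\qquad\text{for all }i<N.
\end{equation}

Next write $Z_t=\Z_t[1]$ and let $M_t=\sum_{u<t}(Z_u-\E[Z_u\mid\F_u])$. We have
$e^u\le1+u+u^2e^{|u|}/2$ and $z^2\le8c^2e^{|z|/(2c)}$. With the light-tail
condition, these show that $\exp(\lambda M_t-4ec^2\lambda^2t)$ is a
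supermartingale for $0<\lambda\le1/(2c)$. Take $\lambda=1/(8ec^2B)$. By Ville's
inequality, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:noise}
M_t\le\frac t{2B}+8ec^2Bv\qquad\text{for all }t.
\end{equation}

Suppose that both~\eqref{eq:lengths} and~\eqref{eq:noise} hold and that round
$i+1$ exists. Step $\sigma_i$ has level $1$ and is preceded by $i$ steps of level
$1$. Thus
\[
0\le\X_{\sigma_i}[1]\le G-i+M_{\sigma_i}
\le G-i+\frac{i+1}2+\frac{vS}{2B}+8ec^2Bv .
\]
Since $S\le C_2R_m^2$, this gives $N\le C(G+vR_m)$. By~\eqref{eq:lengths},
$T\le CR_m(G+vR_m)$. The last inequality in~\eqref{eq:scales} now gives (b) for
$m+1$.
\end{proof}

\subsection{The Lower Bound}

Here $G$ is a large integer, which suffices because rounding $G$ down changes
$R_m$ and $H_m$ by bounded factors. All constructions use \emph{unit steps}: for
$j\le\lev_t$, the variable $\Z_t[j]$ is the actual increment and lies in
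$\{-1,0,1\}$. Such processes are light-tailed for every $c\ge1$.

We say that \emph{$m$-clocks exist} if there is $\gamma_m>0$ such that, for all
large $G$, some $(m,G)$-process with unit steps starts in $(G,\dots,G)$ and has
$\Pp(T\ge\gamma_mR_m)\ge1/2$. A run of the clock is \emph{long} if
$T\ge\gamma_mR_m$.

The construction has two parts. The second component gambles, and occasionally
wins enough to keep a round going for about $H_m^2$ steps. The first component
uses such a round to increase its own value by a random walk, which may pass
through negative values.

\begin{lemma}[Doubling]\label{lem:double}
Let $m\ge2$ and suppose that $(m-1)$-clocks exist. There is $C_3\ge1$ such that
the following holds for all large $G$ and all even $h$ with $2\le h\le H_m$.
Suppose that an $(m+1)$-dimensional process begins a $1$-round with first
component at least $h$ and all other components equal to $G$. It can be
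continued by unit steps of levels $1,\dots,m+1$, with all resets to $G$, so that
with probability at least
\[
1-C_3h/H_m-G^{-1/5}
\]
it completes exactly $h/2$ rounds, each closed by a step of level $1$, and then
has first component at least $2h$. In the remaining case it stops.
\end{lemma}

\begin{proof}
Call the first two components $x$ and $y$. Put
\[
r=\gamma_{m-1}R_{m-1},\qquad\mu=4/r,\qquad\lambda=4\mu,\qquad
b=\min\Bigl(h\sqrt G,\frac L{4\lambda}\Bigr),\qquad J=\lfloor b/\mu\rfloor .
\]
For large $G$ we have $\lambda\le1$, $b\ge1$ and $J\ge b/(2\mu)$.

\head{Steps.}
Within a round we run independent $(m-1)$-clocks, one after another, in
components $3,\dots,m+1$. Their steps, with levels shifted by $2$, are called
\emph{ticks}. During a tick we may add an independent fair $\pm1$ coin to $x$ or
to $y$. When a clock has stopped and another tick is needed, a step of level $2$
decreases $y$ by $1$ and restarts the clock. If $y<0$ at that moment, the whole
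process stops instead. A round is closed by a step of level $1$, which decreases
$x$ by $1$ and resets the other components. In the filtration that reveals coins
and clock steps as they are used, all these steps obey
Definition~\ref{def:signed}, provided that $x\ge0$ whenever a round is closed.

\head{Strategy.}
Each round, until one is won, is a \emph{trial}. During the ticks of a trial we
add coins to $y$. Let $W_t$ be the sum of the coins added to $y$ in the first $t$
ticks of the round, and put
\[
u_t=G/2+W_t-\mu t .
\]
We continue until $u_t<0$ or $u_t\ge b$. In the first case the trial is lost and
we close the round. In the second case it is won. We then add no more coins to
$y$, and for at most $J$ further ticks we add coins to $x$. As soon as these
coins sum to $2h$, we close the round and add empty rounds up to a total of
$h/2$. The process stops if the sum does not reach $2h$ in time, or if all $h/2$
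trials are lost.

Whenever a round is closed, $x\ge h/2$. If the process does not stop, the final
value of $x$ is at least $h-h/2+2h\ge2h$. It remains to bound the three ways of
stopping. For this we sample the clocks and coins of all trials in advance.

\head{A restart is needed while $y<0$.}
Let $\Lambda_k$ be the number of long runs among the first $k$ clocks of a trial.
Since $(e^{1/2}+e^{-3/2})/2<1$, the sequence $\exp((k-4\Lambda_k)/2)$ is a
supermartingale. So, except with probability $e^{-G/4}$, we have
$k\le G/2+4\Lambda_k$ for all $k$.

Assume that this holds. If $k$ restarts precede tick $t+1$, then
$r\Lambda_k\le t$, and hence $k\le G/2+\mu t$. Thus $y\ge u_t$ at every restart
between ticks $t$ and $t+1$. The strategy requests tick $t+1$ only when
$u_t\ge0$; after a win this follows from $b-\mu J\ge0$. So the total probability
of stopping in this way is at most $he^{-G/4}$.

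\head{All trials are lost.}
Let $\pi$ be the probability that the walk $u_t$ reaches $[b,\infty)$ before it
becomes negative. If $b\le G/2$, then $\pi=1$. Otherwise we use
$\cosh\lambda\ge e^{\lambda^2/4}=e^{\lambda\mu}$, which makes $e^{\lambda u_t}$ a
submartingale. Optional stopping at the exit from $[0,b)$ gives
$e^{\lambda G/2}\le\pi e^{\lambda(b+1)}+1-\pi$. Hence
\[
\pi\ge\frac{e^{\lambda G/2}-1}{e^{\lambda(b+1)}-1}
\ge\frac{G/2}{(b+1)e^{\lambda(b+1)}}\ge\frac{G^{1/4}}{4eh},
\]
because $b+1\le2h\sqrt G$ and $\lambda(b+1)\le L/4+1$. The trials use independent
coins, so all are lost with probability at most $\exp(-G^{1/4}/(8e))$.

\head{The walk of $x$ is too slow.}
We have $J\ge\min(h\sqrt G\,R_{m-1},\,H_m^2)/C$. By~\eqref{eq:reflect} and
$h\le H_m=R_{m-1}\sqrt L$, this case has probability at most
\[
\frac{2h}{\sqrt J}\le\frac{Ch}{H_m}+C\Bigl(\frac LG\Bigr)^{1/4}.
\]
For large $G$, the error terms other than $Ch/H_m$ sum to at most $G^{-1/5}$.
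\end{proof}

\begin{lemma}\label{lem:clock}
For every $m\ge1$, $m$-clocks exist.
\end{lemma}

\begin{proof}
A deterministic countdown is a $1$-clock, and two nested countdowns form a
$2$-clock. Let $m\ge2$ and suppose that $(m-1)$-clocks and $m$-clocks exist. Put
$\delta=1/(16C_3)$.

Start in $(G,\dots,G)$ and apply Lemma~\ref{lem:double} successively with
$h=2,4,8,\dots$, as long as $h\le\delta H_m$. There are $O(L)$ applications, so
the probability of stopping is at most $2C_3\delta+O(LG^{-1/5})$. This is at most
$1/4$ for large $G$. If the process has not stopped, its first component now
exceeds $\delta H_m$.

We then perform $\lfloor\delta H_m\rfloor$ further rounds and stop. Each round
runs an independent $m$-clock in components $2,\dots,m+1$, and is closed by
decreasing the first component by $1$. By Chebyshev's inequality, for large $G$
at least a quarter of these runs are long with probability at least $3/4$. So
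with probability at least $1/2$,
\[
T\ge\tfrac14\lfloor\delta H_m\rfloor\,\gamma_mR_m\ge\tfrac18\delta\gamma_mR_{m+1}.
\qedhere
\]
\end{proof}

The $(m+1)$-clock uses $(m-1)$-clocks to raise its first component, and
$m$-clocks to spend it. This is the source of the Fibonacci recurrence.

\section{The Exact Growth Threshold}\label{sec:threshold}

We finally let the resets grow. Let $g\colon\mathbb N_0\to[3,\infty)$ be
non-decreasing. A signed LexRSM is \emph{controlled by $g$} if, for every $i$,
components $2,\dots,n$ are at most $g(i)$ at the start of the $i$-th $1$-round,
and every reset by a step of that round is to a value at most $g(i)$. This is a
condition on the values of the certificate alone.

\begin{theorem}\label{thm:threshold}
Let $n\ge2$, $c\ge1$, and let $g\colon\mathbb N_0\to[3,\infty)$ be
non-decreasing. The following are equivalent.
\begin{enumerate}
\item Every strict $n$-dimensional signed LexRSM that is light-tailed with
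constant $c$ and controlled by $g$ satisfies $\Pp(T<\infty)=1$.
\item $\sum_i1/H_{n-1}(g(i))=\infty$. Explicitly,
\[
\sum_i\frac1{\sqrt{g(i)}}=\infty\quad\text{if }n=2,\qquad
\sum_i\frac1{g(i)^{F_{n-1}}(\log g(i))^{F_{n-2}/2}}=\infty\quad\text{if }n\ge3.
\]
\end{enumerate}
If (2) fails, there is a counterexample with unit steps.
\end{theorem}

\begin{proof}
Put $m=n-1$, and assume (2). During the $i$-th $1$-round, components $2,\dots,n$
form an $(m,g(i))$-process, conditionally on the past. By
Lemma~\ref{lem:upper}(a), every round is a.s.\ finite. By
Lemma~\ref{lem:upper}(c), $S_i=C_2H_m(g(i))^2$ is a budget for component $1$.
Proposition~\ref{prop:sum} shows that the sum of $1/H_m(g(i))$ over the existing
rounds is a.s.\ finite. So there are finitely many rounds, and $T<\infty$.

Now suppose that the series converges. For $n=2$, use Example~\ref{ex:walk} with
$\lfloor g\rfloor$. For $n\ge3$, put $G_k=\lfloor g(2^{k-1})\rfloor$. Cauchy's
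condensation test gives $\sum_k2^k/H_m(G_k)<\infty$. In particular
$2^k\le H_m(G_k)$ for large $k$. Hence $G_k$ grows at least exponentially, and
$\sum_kG_k^{-1/5}<\infty$. Choose $k_0$ so large that Lemma~\ref{lem:double}
applies with $G=G_k$ and $h=2^k$ for all $k\ge k_0$, and
\[
\sum_{k\ge k_0}\Bigl(\frac{C_32^k}{H_m(G_k)}+G_k^{-1/5}\Bigr)\le\frac12 .
\]
Start with first component $2^{k_0}+2^{k_0-1}$ and all others $0$, and close
$2^{k_0-1}$ empty rounds by decreasing the first component. Then apply
Lemma~\ref{lem:double} for $k=k_0,k_0+1,\dots$ in turn. The step of level $1$
that precedes stage $k$ resets components $2,\dots,n$ to $G_k$. Stage $k$
occupies the rounds $2^{k-1}\le i<2^k$, so the process is controlled by $g$. With
probability at least $1/2$ no stage stops it, and then $T=\infty$.
\end{proof}

For $g(i)=3+i^a$ with $a>0$, we obtain the table in the introduction. For
$n\ge3$ and the critical exponent $a=1/F_{n-1}$, the series behaves like
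$\sum_ii^{-1}(\log i)^{-F_{n-2}/2}$, which diverges exactly when $n\le5$.

Applying Theorems~\ref{thm:time} and~\ref{thm:threshold} to induced processes
gives the following.

\begin{corollary}
Let a program have a signed LexRSM map of dimension $n\ge2$, and fix an initial
configuration.
\begin{enumerate}
\item If all induced processes are controlled by a function $g$ with
$\sum_i1/H_{n-1}(g(i))=\infty$, then the program terminates almost surely from
this configuration.
\item If all initial values and resets of the map are at most $G\ge3$, then the
expected termination time is $O(R_n(G))$ under every scheduler. The implied
constant depends only on $n$ and $c$.
\end{enumerate}
\end{corollary}

\section{Related Work}

\head{Ranking supermartingales.}
The martingale approach to termination was developed in~\cite{CS13,FH15}, and
exponential concentration bounds for it in~\cite{CFNH16}. The estimate
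\eqref{eq:noise} is of that standard kind. LexRSMs, the argument by the least
recurring level, and polynomial runtime bounds under bounded resets are due
to~\cite{ACN18}.

\head{Weak non-negativity.}
The closest results are those on generalized~\cite{CGNZZ21} and
lazy~\cite{TZWL24,TQZ26} certificates. Lazy certificates were proved sound for
linear maps and programs in~\cite{TZWL24}, and for polynomial maps and
$\omega$-regular properties in~\cite{TQZ26}, in each case under conditions on the
sampling distributions. These works study how far a component may fall when it
first becomes negative. We study what happens when it can come back. Our theorem
does not replace theirs: polynomial lazy maps may have noise of unbounded scale
in exposed steps, which Definition~\ref{def:signed} excludes. The two kinds of
components can be combined (Remark~\ref{rem:comp}), using the componentwise view
of lexicographic certificates from~\cite{TQZ26}; see also~\cite{KU26}.

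\head{Compositional a.s.\ termination proving.}
Huang, Fu, Chatterjee and Goharshady~\cite{HFCG19} found a gap in the
compositional rule of~\cite{FH15}, and repaired it by requiring bounded
differences and strict expected decrease inside nested loops. The idea of letting
a variant walk back from below during a long inner loop is theirs, and it
underlies all our lower bounds. Theorem~\ref{thm:main} gives the exact growth
rate up to which strict decrease is unnecessary.

\head{Other approaches.}
Rules that combine a non-negative supermartingale with a progress
argument~\cite{MMKK18} are complete for suitable classes of countable-state
programs~\cite{MS25}. Completeness relies on certificates of unrestricted shape.
Our question is when a given vector of expressions, typically linear ones,
already constitutes a proof.

\section{Conclusion and Future Work}

We extended the soundness theorem for LexRSMs to components that make random
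excursions below zero, under a third-moment condition and an exact series test.
For strict light-tailed certificates we determined, in each dimension, the
admissible growth of the resets and the order of the worst-case expected
termination time. Two questions remain open. The first is whether affine
programs with linear maps attain the Fibonacci exponents. The second is how to
synthesize a signed map together with its control function~$g$.

\end{document}
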